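\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fut}{fut}
\DeclareMathOperator{\past}{past}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Horizon Cost of a Data Release:\\
Tverberg Partitions and Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coarsened state record can identify a policy value and still require an
enormous sample to estimate it over a long horizon. We determine which property
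of a release governs this cost in a Markov decision process with unknown
dynamics. Every release, deterministic or randomized, has a confusion number
$\tau$, which counts coincidences among the record laws of disjointly supported
state distributions. When the initial law covers all states,
$O(T^{4\tau+2})$ trajectories suffice at effective horizon $T$. For
deterministic targets and a released terminal state, $\Omega(T^{2\tau+1})$ are
necessary.

This turns release design into a problem in convex geometry. If $S$ states must
share $m$ categories, every deterministic labeling has $\tau\ge S-m$. The
minimum over randomized labelings is exactly $\lfloor(S-1)/m\rfloor$, with
Tverberg's theorem as the obstruction. The optimal horizon exponent lies between
$4\lfloor(S-1)/m\rfloor+1$ and $4\lfloor(S-1)/m\rfloor+2$.

The advantage persists as the state space grows. For each fixed compression
ratio $S/m>1$, a release built from an expander graph has sample complexity
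polynomial in the number of states, the horizon and the inverse accuracy, for
all dynamics. Every deterministic release of the same size needs exponentially
many trajectories in $\min(S,T)$. No mixing, completeness or revealing
condition is assumed.
\end{abstract}

\section{Introduction}

The HeartSteps trial randomized activity suggestions up to five times a day for
six weeks \cite{klasnja}. An analyst who receives such a log usually sees a few
categories in place of the full state at each decision, and wants the long-run
value of a new policy. For a single decision, Lee, Zou and Kosorok \cite{lzk}
show that a deterministic release identifies this value exactly when it
preserves the target-to-behavior weights. They also find the best way to add $m$
categories to each record. They place multi-step evaluation and randomized
releases outside their scope, and raise privacy as a further design goal.

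Over many decisions, identification stops being the main obstacle. If the
weights are preserved, importance sampling identifies the value, but its
variance can be exponential in the horizon. Methods that avoid this growth use
the Markov property, which coarsening destroys. Releases with the same zero
ambiguity can therefore have very different statistical costs. A curator does
not know the dynamics, and so needs a criterion that depends on the release
alone.

We give such a criterion. What matters is whether disjoint populations of states
can produce the same distribution of records. The main results are:
\begin{itemize}[leftmargin=1.25em,itemsep=2pt,topsep=3pt]
\item \textbf{Horizon exponent.}
An integer $\tau$, the confusion number of the release, determines the power of
the horizon in the minimax sample size within a factor of two. The power lies
between $2\tau+1$ and $4\tau+2$.

\item \textbf{Optimal refinement.}
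We find the least $\tau$ attainable with $m$ categories. A deterministic label
subtracts $m$ from the number of merged states, whereas a randomized label
divides it by $m$. For one merged class, the optimal exponent is determined
within an additive $1$. The least $\tau$ is attained by labels with arbitrarily
strong local privacy.

\item \textbf{Large state spaces.}
At any fixed compression ratio, one sparse randomized label makes evaluation
polynomial in all parameters, whatever the dynamics. Deterministic labels with
the same number of categories have exponential cost.
\end{itemize}

A released process is a partially observed Markov decision process. Existing
guarantees for evaluation in that model rest on invertibility or completeness
\cite{tennenholtz,uehara}, on belief and outcome coverage \cite{zhangjiang}, or
on mixing \cite{huwager}. With fewer records than states, these are conditions
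on the unknown dynamics. The closest result without them is due to Sekhari et
al.\ \cite{sekhari}, who extrapolate short importance-sampling estimates at cost
$T^{O(d)}$ when the transition matrix has rank $d$. That argument ignores the
records, and here $d$ can be the number of states. We also extrapolate, and show
how far the records reduce the exponent. Appendix~\ref{app:scope} gives further
connections and limitations.

Section~\ref{sec:exponent} treats a given release. Section~\ref{sec:design}
optimizes it, and Section~\ref{sec:large} lets the state space grow. Proofs are
in Appendices~\ref{app:upper}--\ref{app:large}.

\section{Release geometry and the horizon exponent}
\label{sec:exponent}

Let $\cH$ be a set of $S\ge2$ states, and let the action set be finite. At time
$t=0,1,\ldots$, the action $A_t$ is drawn from a known behavior policy
$\mu(\cdot\mid H_t)$. The outcome $Y_t\in[0,1]$ and next state $H_{t+1}$ are
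drawn from an unknown kernel that depends only on $(H_t,A_t)$ and does not change
with $t$. The initial law $\nu$ is also unknown. For $0<\kappa\le1/S$, an
underlying law is \emph{$\kappa$-admissible} if $\min_h\nu(h)\ge\kappa$.

For a known target policy $\pi$ and an effective horizon $T\ge4$, the estimand is
\[
  V=(1-\gamma)\,\E_\pi\sum_{t\ge0}\gamma^tY_t,
  \qquad \gamma=1-1/T.
\]

\subsection{Sequential releases and sample size}

A base release $G_t=R(H_t)$ has fibers $R^{-1}(g)$ of sizes $S_g$. We assume that
it is exact in the sense of \cite{lzk}. That is, $\mu>0$ wherever $\pi>0$, and
the weight $w(h,a)=\pi(a\mid h)/\mu(a\mid h)$, with $0/0=0$, is constant in $h$
on each fiber. Write $W=\max w$.

An \emph{$m$-category refinement} adds a label $J_t\in[m]$. The label is drawn
with fresh randomness from a known distribution that depends on $H_t$. The
refinement is \emph{deterministic} if these distributions are point masses. The
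record is $O_t=(G_t,J_t)$, with set of possible values $\cO$. We identify the
release with its channel matrix
\[
  Q(h,o)=\Pr(O_t=o\mid H_t=h).
\]
Distributions are row vectors, so a state distribution $\lambda$ has record law
$\lambda Q$.

The evaluator observes $n$ independent trajectories $(O_t,A_t,Y_t)_{t\ge0}$. Let
$n_Q(T,\eps,\kappa)$ be the least $n$ for which some estimator is within
$\eps\in(0,1]$ of $V$, with probability at least $2/3$, under every
$\kappa$-admissible law. Our lower bounds allow infinitely long trajectories,
while our estimators use only a short initial segment. The \emph{horizon
exponent} is
\[
  e(Q)=\sup_{\eps,\kappa}\ \limsup_{T\to\infty}
  \frac{\log n_Q(T,\eps,\kappa)}{\log T}.
\]

\subsection{The confusion number}

A \emph{confusable family} consists of state distributions with pairwise disjoint
supports, arranged in $r$ groups of sizes $k_1,\ldots,k_r\ge2$, such that the
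members of each group have the same record law. Its \emph{deficiency} is
$d=\sum_c(k_c-1)$. The \emph{confusion number} $\tau(Q)$ is the largest
deficiency, or zero if there is no such family. Equivalently,
\[
  \tau(Q)=\max\bigl\{k-|\{\lambda_1Q,\ldots,\lambda_kQ\}|:
  \lambda_1,\ldots,\lambda_k\text{ have disjoint supports}\bigr\}.
\]
Geometrically, a group is a collection of disjoint sets of rows of $Q$ whose
convex hulls have a common point.

For example, give a binary label to four states in one fiber. Label
probabilities $(0,0,1,1)$ yield $\tau=2$. Probabilities $(0,\frac13,\frac23,1)$
yield $\tau=1$, although the two channels have the same rank.

Lower bounds need the target to differ from the behavior policy. We use the
following conditions, neither of which is needed for any upper bound.
\begin{enumerate}[label=(L\arabic*),leftmargin=3em,itemsep=2pt]
\item The behavior policy is constant on each fiber, and some state $\dagger$
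forms a fiber by itself.
\item On every other fiber, the actions used by $\pi$ have total behavior
probability at most $\bar\mu<1$.
\end{enumerate}
The state $\dagger$ can be read as recorded dropout. Condition (L2) holds when a
deterministic target is evaluated from a randomized trial.

\begin{theorem}[The confusion number governs the horizon exponent]
\label{thm:exponent}
Let $\tau=\tau(Q)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There is $C=C(Q,W,\kappa)$ such that, for all $T\ge4$ and $\eps\le1$,
\[
  n_Q(T,\eps,\kappa)\le C\,T^{4\tau+2}\eps^{-2}.
\]
\item Under (L1) and (L2), there is $c=c(Q,\mu,\pi)>0$ such that, for
$T\ge1/c$ and $\eps,\kappa\le c$,
\[
  n_Q(T,\eps,\kappa)\ge c\,T^{2\tau+1}\eps^{-2}.
\]
If $Q$ has a confusable family with $r\ge1$ groups and deficiency $d$, this
also holds with exponent $4d+3-2r$.
\end{enumerate}
In particular, under (L1) and (L2), $2\tau+1\le e(Q)\le4\tau+2$.
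\end{theorem}

The reason for the theorem is as follows. Over a long horizon, the difficult
dynamics are those with several nearly closed classes of states and slow
movement between them. The equilibrium laws of these classes have disjoint
supports. Classes with different record laws can be told apart in a number of
steps that does not grow with $T$. Only the remaining slow directions must be
extrapolated, and there are at most $\tau$ of them.

We always have $\tau\le S-\operatorname{rank}Q$, because within-group differences
give $d$ independent solutions of $vQ=0$. The inequality can be very far from
equality, and a curator can exploit this.

\section{Finite-category refinement}
\label{sec:design}

Every refinement of an exact base release has zero ambiguity, so the radius
objective of \cite{lzk} does not rank them. Theorem~\ref{thm:exponent} supplies a
second objective, which is to minimize $\tau$.

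\subsection{Optimal labels}

\begin{theorem}[Least confusion number with $m$ categories]
\label{thm:design}
The minimum of $\tau(Q)$ over deterministic $m$-category refinements is
$\sum_g(S_g-m)_+$. The minimum over all $m$-category refinements is
\[
  \tau_m=\sum_g\left\lfloor\frac{S_g-1}{m}\right\rfloor .
\]
The latter is attained almost surely when the label distributions of the states
are drawn independently from any density on the probability simplex.
\end{theorem}

\begin{corollary}[Optimal horizon exponent]
\label{cor:design}
Assume (L1) and (L2), and suppose that $r\ge1$ fibers have more than $m$ states.
Then
\[
  4\tau_m+3-2r\ \le\ \inf_Qe(Q)\ \le\ 4\tau_m+2,
\]
where the infimum is over $m$-category refinements. Every deterministic
refinement has $e(Q)\ge2\sum_g(S_g-m)_++3$.
\end{corollary}

When $r=1$, the two bounds differ by one. The table shows the case of one fiber
of $41$ states together with $\dagger$. Its deterministic row uses the exponent
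$4d+3-2r$ from Theorem~\ref{thm:exponent}, with $d\ge41-m$ and at most $m$ groups.

\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
Horizon exponent & $m=2$ & $m=4$ & $m=8$ & $m=20$\\
\midrule
Any deterministic label & $\ge155$ & $\ge143$ & $\ge119$ & $\ge47$\\
Best randomized label & 81--82 & 41--42 & 21--22 & 9--10\\
\bottomrule
\end{tabular}
\end{center}

The density in Theorem~\ref{thm:design} may be supported arbitrarily near the
uniform distribution. The label can therefore be locally differentially private
at any positive level and still attain $\tau_m$. The privacy level then enters
the upper bound only through its constant. Adding noise to an existing label
does not give this gain, because post-processing never lowers $\tau$. The label
probabilities have to depend on the fine state.

\subsection{Targets that use every action}

Softmax targets violate (L2). The order $S_g/m$ remains unavoidable for them.

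\begin{proposition}[Lower bound for any off-policy target]
\label{prop:soft}
Assume (L1). If $\pi\ne\mu$ on a fiber $g$ with $S_g>m$, then every
$m$-category refinement has $e(Q)\ge2\lfloor(S_g-1)/m\rfloor$.
\end{proposition}

\section{Polynomial guarantees in large state spaces}
\label{sec:large}

The constant in Theorem~\ref{thm:exponent}(i) comes from compactness and may grow
quickly with $S$. A sparse label controls that growth too.

\begin{theorem}[Polynomial and exponential releases]
\label{thm:large}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There is an absolute constant $C$ with the following property. Let $k$ be a
positive integer and $S\le km$. There is a randomized label with $m$ categories,
depending only on $(S,m,k)$, whose addition to any exact base release gives
\[
  n_Q(T,\eps,\kappa)\le
  \left(\frac{T}{\kappa\eps}\right)^{Ck^6\log(2W)}
\]
for all $T\ge4$, $\eps\le1$ and $\kappa\le1/S$.
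\item Assume (L1) and (L2). For a deterministic refinement with $\tau\ge4$, put
$p=\lfloor\min(\tau/2,T)\rfloor$. If $\eps\le1/12$ and $\kappa\le1/(2S)$, then
\[
  n_Q(T,\eps,\kappa)\ge\tfrac13\,\bar\mu^{-(p-1)}.
\]
\end{enumerate}
\end{theorem}

For instance, let all states other than $\dagger$ share a fiber, and take
$m=S/10$, $T=S$ and $\kappa=1/(2S)$. Every deterministic refinement needs
$e^{\Omega(S)}$ trajectories. The randomized one needs $S^{O(1)}$, although its
channel annihilates about nine tenths of the directions in state-distribution
space. Corollary~\ref{cor:design} shows that the degree in part (i) must grow at
least linearly in $k$.

The label in part (i) is a random neighbor of the state in a bipartite expander.
Under this label, a signed measure that is nearly invisible in two consecutive
records must be spread over many states, and must move mainly along diffuse
transitions. Such a measure contracts, apart from a number of directions that
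depends only on $k$.

\section{Discussion}

Preserving the evaluation weights makes a policy value identified. Estimating it
over a long horizon also requires that few disjoint populations of states look
alike. The confusion number measures this requirement and can be calculated
before any data are collected. Neither the number of categories nor the rank of
the channel determines it.

The results also distinguish two forms of disclosure control. Deterministic
merging adds at least two to the lower bound on the exponent for each category
removed. Randomized labels make the exponent depend on the ratio of states to
categories, and Tverberg's theorem shows that no labeling has a smaller
confusion number. Beyond data releases, Theorem~\ref{thm:large}(i) exhibits
observation channels with far fewer outputs than states under which evaluation
is statistically tractable for every transition kernel.

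\appendix

\section{Upper bound on the horizon exponent}
\label{app:upper}

This appendix proves Theorem~\ref{thm:exponent}(i). Its first two lemmas are used
again in Appendix~\ref{app:large}.

Let $P$ be the state transition matrix under $\pi$, and let $y\in[0,1]^{\cH}$ be
the column of mean outcomes under $\pi$. With $N=T(I-\gamma P)$, we have
$V=\nu N^{-1}y$. Let $\Theta$ be the compact set of triples $\theta=(\nu,P,y)$
with $\min\nu\ge\kappa$. For a polynomial $q$, the norm $\|q\|_1$ is the sum of
the absolute values of its coefficients.

\subsection{Reduction to short-window moments}

Put $D_o=\diag Q(\cdot,o)$ and $D_*=I$. A \emph{pattern} is a possibly empty word
$x=(x_1,\ldots,x_t)$ over $\cO\cup\{*\}$, and
\[
  P_x=D_{x_1}P\cdots D_{x_t}P.
\]
Let $\cX(L,s)$ be the set of patterns of length at most $L$ with at most $s$
letters other than $*$. For a row $\phi$ and a column $f$, define
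\[
  \fut(\phi)=\max_{x\in\cX(L,s)}\max\{|\phi P_x\one|,|\phi P_xy|\},
  \qquad
  \past(f)=\max_{x\in\cX(L,s)}|\nu P_xf|.
\]

\begin{lemma}[Moment matching]
\label{lem:match}
Let $\alpha\ge1$ and $\beta\ge0$. Suppose that, for every $\theta\in\Theta$ and
all $\phi,f$,
\begin{equation}
\label{eq:bridge}
  |\phi N^{-1}y|\le\alpha\fut(\phi)+\beta\|\phi\|_1,
  \qquad
  |\nu N^{-1}f|\le\alpha\past(f)+\beta\|f\|_\infty .
\end{equation}
Put $M=2|\cX(2L+1,2s)|$. Then some estimator satisfies, with probability at
least $2/3$,
\[
  |\widehat V-V|\le8T\alpha^2\sqrt{3MW^{2L+2}/n}+6T\alpha\beta .
\]
\end{lemma}

\paragraph{Proof.}
Call $\nu P_x\one$ and $\nu P_xy$, for $x\in\cX(2L+1,2s)$, the \emph{moments} of
$\theta$. For a pattern of length $t$, multiply the indicator that
$(O_0,\ldots,O_{t-1})$ agrees with $x$ at its nonstar positions by
$\prod_{i<t}w(H_i,A_i)$. This variable is observable, by exactness, and has mean
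$\nu P_x\one$. A further factor $w(H_t,A_t)Y_t$ gives mean $\nu P_xy$. These
variables lie in $[0,W^{2L+2}]$ and have means at most one. By Chebyshev's
inequality and a union bound, all $M$ sample means are within
$\sqrt{3MW^{2L+2}/n}$ of the moments with probability at least $2/3$.

Let $\theta'\in\Theta$ minimize the largest discrepancy from the sample means,
and report its value $V'$. On the above event, the moments of $\theta$ and
$\theta'$ differ by at most $\delta=2\sqrt{3MW^{2L+2}/n}$.

The right sides of \eqref{eq:bridge} are support functions of compact convex
sets. Separation, applied to the first inequality at $\theta'$ and the second at
$\theta$, gives expressions
\[
  F=\sum_{x\in\cX(L,s)}(a_xP_x\one+b_xP_xy),
  \qquad
  U=\sum_{x\in\cX(L,s)}c_x\,\nu P_x,
\]
with $\sum(|a_x|+|b_x|)\le\alpha$ and $\sum|c_x|\le\alpha$, such that
\[
  \|F-N^{-1}y\|_\infty\le\beta\ \text{ at }\theta',
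  \qquad
  \|U-\nu N^{-1}\|_1\le\beta\ \text{ at }\theta.
\]
Hold the coefficients fixed and regard $\Psi=\nu F+U(y-NF)$ as a function on
$\Theta$. It is a linear combination of moments whose coefficients have total
absolute value at most $2\alpha+2T\alpha^2$. Hence
$|\Psi(\theta)-\Psi(\theta')|\le4T\alpha^2\delta$. At every triple,
\[
  V-\Psi=(\nu N^{-1}-U)\,N\,(N^{-1}y-F).
\]
The matrix $N^{-1}$ is stochastic, so each outer factor has norm at most
$1+\alpha$. At each of $\theta$ and $\theta'$, one outer factor has norm at most
$\beta$. More precisely, the remaining product is $y-NF$ or $\nu-UN$, with norm at
most $1+2T\alpha$. Thus $|V-\Psi|\le3T\alpha\beta$ at both triples, and the
triangle inequality finishes the proof. \qed

\medskip
Here $F$ and $U$ are versions of the future-dependent value function of
\cite{uehara} and the history weight of \cite{zhangjiang}. The remaining work is
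to show that they exist with small coefficients for all dynamics.

\subsection{Extrapolation from an approximate recurrence}

Put $\rho=1/(T-1)\le1/3$, and let $\Gamma$ be the circle $|z-1-\rho|=\rho/2$.
On $\Gamma$ we have $\operatorname{Re}z\ge1+\rho/2$ and $|z|\le2$.

\begin{lemma}[Extrapolation]
\label{lem:extra}
Let $q=q_0q_1$, where $\deg q_1\le d$, $\|q_1\|_1=1$, and
$|q_0(z)|\ge c_0|z|^{\deg q_0}$ on $\Gamma$ for some $c_0>0$. Suppose that
$|\phi P^tf|\le\delta$ for $t<\deg q$, and $|\phi P^tq(P)f|\le\delta'$ for all
$t\ge0$. Then
\[
  |\phi N^{-1}f|\le\frac2{c_0}(16T)^d\bigl(\delta'+\|q_0\|_1\delta\bigr).
\]
\end{lemma}

\paragraph{Proof.}
The function $u(z)=\rho\,\phi(zI-P)^{-1}f$ is analytic for $|z|>1$, and
$u(1+\rho)=\phi N^{-1}f$. Writing $q(z)=\sum_ia_iz^i$, we have
\[
  q(z)u(z)=\rho\sum_{t\ge0}z^{-t-1}\phi P^tq(P)f
  +\rho\sum_ia_i\sum_{t<i}z^{i-1-t}\phi P^tf .
\]
On $\Gamma$, the two terms are bounded by $2\delta'$ and
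$2\|q_0\|_1\delta|z|^{\deg q}$. Therefore
\[
  |q_1u|\le(2/c_0)\,2^d(\delta'+\|q_0\|_1\delta)\quad\text{on }\Gamma .
\]
For any complex $\zeta$, Jensen's formula shows that the geometric mean of
$|z-\zeta|$ on $\Gamma$ is $\max\{\rho/2,|\zeta-1-\rho|\}$. This is at least
$(1+|\zeta|)/(8T)$, as one sees by separating $|\zeta|\le3$ from $|\zeta|>3$.
Factoring $q_1$ and using submultiplicativity of $\|\cdot\|_1$, the geometric mean
of $|q_1|$ is at least $(8T)^{-d}$. Finally, $\log|u|$ is subharmonic, so
$|u(1+\rho)|$ is at most the geometric mean of $|u|$ on $\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}(i)}

We establish \eqref{eq:bridge} with $\alpha=CT^\tau$, $\beta=0$ and $s=L$, where
$C$ and $L$ do not depend on $T$. Lemma~\ref{lem:match} then gives the theorem.
Increasing $C$ or $L$ preserves \eqref{eq:bridge}. By compactness, it therefore
suffices to treat a neighborhood, not depending on $T$, of an arbitrary pair
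$(\nu_0,P_0)$ with $\min\nu_0\ge\kappa$.

\paragraph{Slow subspaces.}
Let $P_0$ have $k$ recurrent classes, with stationary laws
$\lambda_1,\ldots,\lambda_k$ and columns of absorption probabilities
$f_1,\ldots,f_k$. Its eigenvalue $1$ is semisimple of multiplicity $k$, with
spectral projection $\sum_if_i\lambda_i$. For $P$ near $P_0$, exactly $k$
eigenvalues lie in a fixed small disc about $1$. Let $q_0$ be the monic polynomial
whose roots are the other $S-k$ eigenvalues, with multiplicity. It is real,
depends continuously on $P$, and has $\|q_0\|_1\le2^S$.

These roots lie in the closed unit disc and stay away from $1$, so their real
parts are bounded away from $1$. Hence $|q_0(z)|\ge c_0|z|^{\deg q_0}$ on
$\Gamma$, uniformly in $T\ge4$. The matrix $q_0(P)$ has rank $k$. Its row space
$E_P$ and column space $E'_P$ are $P$-invariant and vary continuously with $P$.
At $P_0$ they are spanned by the $\lambda_i$ and the $f_i$, respectively.

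\paragraph{Visible directions.}
Partition the classes into $j$ groups according to the value of $\lambda_iQ$. The
$\lambda_i$ have disjoint supports, so $k-j\le\tau$. Under $P_0$, the empirical
record distribution converges almost surely to $\lambda_iQ$ on absorption in
class $i$. Assign each word in $\cO^\ell$ to a group whose record law is nearest
to its empirical distribution, and let $X_c$ be the set assigned to group $c$.
As $\ell\to\infty$,
\[
  \sum_{x\in X_c}\lambda_i(P_0)_x\one\to\one\{i\in c\},
  \qquad
  \sum_{x\in X_c}\nu_0(P_0)_xf_i\to(\nu_0f_i)\,\one\{i\in c\},
\]
and $\nu_0f_i\ge\kappa$. For some fixed $\ell$, the maps
\[
  E_P\ni\psi\mapsto(\psi P_x\one)_{x\in\cO^\ell},
  \qquad
  E'_P\ni f\mapsto(\nu P_xf)_{x\in\cO^\ell}
\]
therefore have rank at least $j$ at $(\nu_0,P_0)$. Their $j$th singular values
stay bounded below on a neighborhood. Each map is thus uniformly bounded below
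on a subspace of codimension $k-j\le\tau$ in its domain.

\paragraph{The recurrence.}
Set $L=\ell+S+\tau$. Given $\phi$, the $\tau+1$ vectors $\phi q_0(P)P^i$,
$0\le i\le\tau$, lie in $E_P$. Some nontrivial combination lies in the subspace
just described. This gives $q_1$ with $\deg q_1\le\tau$ and $\|q_1\|_1=1$ such
that, for $q=q_0q_1$,
\[
  \|\phi q(P)\|_1\le C\max_{x\in\cO^\ell}|\phi q(P)P_x\one|\le C2^S\fut(\phi).
\]
Apply Lemma~\ref{lem:extra} with $f=y$, $\delta=\fut(\phi)$ and
$\delta'=\|\phi q(P)\|_1$. This gives the first inequality in \eqref{eq:bridge}.

Given $f$, the same argument in $E'_P$ gives a polynomial $q$ of the same form
with $\|q(P)f\|_\infty\le C2^S\past(f)$. Lemma~\ref{lem:extra} with $\phi=\nu$
gives the second inequality. \qed

\section{Lower bounds and optimal refinement}
\label{app:lower}

We use the two-point method. Suppose two admissible laws have values more than
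$2\eps$ apart. A successful estimator forces their $n$-sample laws to have total
variation distance at least $1/3$. By Pinsker's inequality, this requires
$n\ge2/(9\,\mathrm{KL})\ge2/(9\chi^2)$, where the divergences are for one released
trajectory. In this appendix, constants do not depend on $T$, $\eps$ or $\eta$,
and $\rho=1/(T-1)$.

\subsection{Proof of Theorem~\ref{thm:exponent}(ii)}

Take a confusable family $\lambda_1,\ldots,\lambda_k$ with $r\ge1$ groups and
deficiency $d=k-r$. Members of a group give equal mass to each fiber. Conditioning
them on one fiber of positive mass, we may assume that each group lives in a
single fiber, which cannot be $\{\dagger\}$. Call the supports of the $\lambda_i$
\emph{blocks}.

\paragraph{Construction.}
In $\mathbb R^k$, let $u_1,\ldots,u_r$ be the normalized group indicators.
Complete them to an orthonormal basis with vectors $v_1,\ldots,v_d$, each
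supported on one group. List these group by group, starting with the first
group, and put $v_0=u_1$. For $|\eta|\le1$ and $\sigma=1/(6k)$, define the
symmetric matrices
\[
  B_\eta=\sum_{i=1}^d(v_{i-1}v_i^\top+v_iv_{i-1}^\top)+\eta v_dv_d^\top,
  \qquad
  \Lambda_\eta=\tfrac1k\one\one^\top-2I+\sigma B_\eta .
\]
We have $\|B_\eta\|_{\rm op}\le3$ and $B_\eta\one=(v_0^\top\one)v_1$. So the
off-diagonal entries of $\Lambda_\eta$ are at least $1/(2k)$, its diagonal
entries are at least $-3$, and the entries of $-\Lambda_\eta\one$ lie in
$[1/2,3/2]$.

Under an action used by $\pi$, let the block move by the substochastic matrix
$I+\rho\Lambda_\eta$, with the missing mass sent to $\dagger$. Whenever the next
block is $i$, draw the state afresh from $\lambda_i$. All other actions lead to
$\dagger$, as do all states outside the blocks. The outcome is $1$ in the blocks
and $0$ elsewhere. The initial law puts mass $1/(2k)$ on each $\lambda_i$ and
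spreads the rest uniformly outside the blocks. This law is $\kappa$-admissible
for small $\kappa$.

\paragraph{Separation of values.}
Since $\gamma\rho=1-\gamma$, the column of block values is
$z(\eta)=(I-\Lambda_\eta)^{-1}\one$. It is positive and does not depend on $T$.
Put $z_i=v_i^\top z$. Projecting $(I-\Lambda_\eta)z=\one$ on $v_1,\ldots,v_d$
gives
\[
  3z_i=\sigma(z_{i-1}+z_{i+1})\quad(1\le i<d),
  \qquad (3-\sigma\eta)z_d=\sigma z_{d-1}.
\]
If $z_d=0$, these equations force $z_0=0$, contradicting positivity. By
continuity, $|z_d(\eta)|$ is bounded below on $[-1,1]$. For $0<\eta\le1$, the
resolvent identity now gives
\begin{equation}
\label{eq:gap}
  |V_\eta-V_{-\eta}|=\frac{\sigma\eta}{k}\,|z_d(\eta)z_d(-\eta)|\ge c\eta .
\end{equation}

\paragraph{Closeness of released laws.}
A trajectory that starts outside the blocks carries no information about $\eta$.
Otherwise, reveal its \emph{itinerary}: the groups $c_0,\ldots,c_t$ visited before
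$\dagger$, and whether it ends by a deviation from the actions of $\pi$ or by an
exit under one of them. By (L1) and confusability, the released trajectory can be
simulated from the itinerary without knowing $\eta$.

Let $\Pi_c$ be the coordinate projection on group $c$. An itinerary has
probability $a\,p_\eta$. Here $a\le\bar\mu^t$ is a product of action
probabilities that does not depend on $\eta$, and
\[
  p_\eta=\tfrac1{2k}\one^\top\Pi_{c_0}(I+\rho\Lambda_\eta)\Pi_{c_1}\cdots
  (I+\rho\Lambda_\eta)\Pi_{c_t}b,
\]
with $b=\one$ for a deviation and $b=-\rho\Lambda_\eta\one$ for an exit. Let $j$
be the number of group changes, counting an exit as one change. Considering paths
that keep their block between group changes shows, for large $T$, that
\[
  p_{\pm\eta}\ge c(c\rho)^je^{-C\rho t}.
\]

Next expand each factor with $c_{i-1}=c_i$ into its terms $I$ and
$\rho\Lambda_\eta$, and let $l$ count the choices of the second. Work in the basis
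$u_1,\ldots,u_r,v_1,\ldots,v_d$, in which every $\Pi_c$ is diagonal. Apart from
entries among the $u_c$, the only off-diagonal entries of $\Lambda_\eta$ lie along
the path $v_0,v_1,\ldots,v_d$. Of its $d$ edges, $r-1$ join different groups. The
other $d-r+1$, including $\{v_0,v_1\}$, stay within a group. The parameter $\eta$
occurs only in the diagonal entry at $v_d$.

A term that depends on $\eta$ starts in the span of the $u_c$, traverses the whole
path, and uses that diagonal entry. It must then return to $v_0$ in the case of a
deviation, or at least to $v_1$ in the case of an exit. Thus $j\ge j_0$ and
$l\ge l_0$, where
\[
  (j_0,l_0)=
  \begin{cases}
  (2r-2,\ 2d-2r+3)&\text{for a deviation},\\
  (2r-1,\ 2d-2r+2)&\text{for an exit}.
  \end{cases}
\]
In both cases $j_0+2l_0\ge4d+3-2r$. So $p_\eta=p_{-\eta}$ if $j<j_0$, and otherwise
\[
  |p_\eta-p_{-\eta}|\le\eta(C\rho)^j\sum_{l\ge l_0}\binom tl(C\rho)^l
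  \le\eta(C\rho)^j(C\rho t)^{l_0}e^{C\rho t}.
\]
For each ending there are at most $r^{j+1}\binom{t+1}{j}$ itineraries with given
$(t,j)$. Summing first over $j\ge j_0$ gives
\[
  \chi^2\le C\eta^2\rho^{4d+3-2r}\sum_{t\ge0}\bar\mu^t(t+1)^Ce^{C\rho t}
  \le C'\eta^2\rho^{4d+3-2r}
\]
for large $T$. Taking $\eta$ to be a constant multiple of $\eps$ in
\eqref{eq:gap} proves the bound with exponent $4d+3-2r$. Since $r\le d$, a family
with $d=\tau\ge1$ gives exponent at least $2\tau+3$.

If $\tau=0$, use a single state other than $\dagger$ as the only block, with exit
probability $\rho(1\pm\eta/2)$. The values are $\frac12(2\pm\eta/2)^{-1}$. Each step
in the block contributes $O(\eta^2\rho)$ to the Kullback--Leibler divergence, and
the expected number of such steps is at most $1/(1-\bar\mu)$. This gives
exponent $1$. \qed

\subsection{Proof of Theorem~\ref{thm:design} and Corollary~\ref{cor:design}}

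For a deterministic release, point masses show that $\tau\ge S-|\cO|$, and the
rank bound gives equality. Minimizing within each fiber gives $\sum_g(S_g-m)_+$.

Tverberg's theorem \cite{tverberg} states that any $(k-1)m+1$ points in
$\mathbb R^{m-1}$, with repetitions allowed, can be split into $k$ sets whose
convex hulls share a point. Apply it to the label distributions in fiber $g$.
If $S_g>m$, it gives one confusable group of deficiency
$\lfloor(S_g-1)/m\rfloor$. Hence every refinement has a confusable family of
deficiency $\tau_m$, with one group for each fiber larger than $m$.

The reverse inequality uses the classical dimension count for the sharpness of
Tverberg's theorem. The case $m=1$ is deterministic, so let $m\ge2$. Fix $k\ge2$
disjoint nonempty sets of states in one fiber, with total size $s$. Consider the
label distributions for which these sets are the supports of a confusable group.
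They lie in the image of a smooth map with the following parameters:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item the common label law, with $m-1$ parameters;
\item the positive mixing weights, with $s-k$ parameters;
\item the label laws of all but one state in each set, with $(s-k)(m-1)$
parameters.
\end{itemize}
If $s\le(k-1)m$, the total is less than $s(m-1)$, so this image has measure zero.
There are finitely many choices of sets. Almost surely, therefore, every group of
size $k$ within a fiber occupies at least $(k-1)m+1$ states.

As above, any confusable family can be conditioned so that each group lies in one
fiber, with no change in deficiency. If the groups in fiber $g$ have total
deficiency $d_g>0$, then $d_gm+1\le S_g$. Thus $\tau\le\tau_m$.

The corollary follows from Theorem~\ref{thm:exponent}, using the Tverberg family
for the lower bound and $r\le d$ for the deterministic bound. \qed

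\subsection{Proof of Proposition~\ref{prop:soft}}

Take the Tverberg group in fiber $g$, so that $r=1$ and
$d=\lfloor(S_g-1)/m\rfloor$. Choose a function $\xi$ of the action with
$|\xi|\le1$, $\E_\mu\xi=0$ and $\E_\pi\xi\ne0$ on this fiber. Modify the
construction so that every action $a$ moves the block by
\[
  K+\rho\sigma\xi(a)B_\eta,\qquad K=I+\rho(\tfrac1k\one\one^\top-2I).
\]
The proof of \eqref{eq:gap} applies with $\sigma\E_\pi\xi$ in place of $\sigma$.

The actions before exit can be drawn in advance as an independent sequence.
Reveal this sequence and the exit time. Given the sequence and a start in the
blocks, let $p_\eta(t)$ be the probability of exit at step $t$. Then
$p_{\pm\eta}(t)\ge\frac\rho2(1-\frac32\rho)^t$.

The function $p_\eta(t)$ is multilinear in $\xi(A_0),\ldots,\xi(A_t)$, and distinct
monomials are orthogonal. The matrix $K$ is diagonal in the basis
$v_0,\ldots,v_d$ and has norm $1-\rho$. By the path count above, a coefficient
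depends on $\eta$ only if its monomial contains at least $2d$ of the first $t$
variables. Hence
\[
  \E\{p_\eta(t)-p_{-\eta}(t)\}^2
  \le C\eta^2\rho^2(1-\rho)^{2t}\sum_{l\ge2d}\binom tl(C\rho)^{2l}.
\]
For large $T$, it follows that
\[
  \chi^2\le C\eta^2\rho\sum_{t\ge0}e^{-\rho t/4}(C\rho^2t)^{2d}e^{C\rho^2t}
  \le C'\eta^2\rho^{2d}.
\]
The two-point method completes the proof. \qed

\section{Large state spaces}
\label{app:large}

For an integer $\Delta$, call $Q$ \emph{$\Delta$-spreading} if each record is
possible under at most $\Delta$ states and
\begin{equation}
\label{eq:spread}
  \sum_{h\in Z}|v(h)|\le2^{-7}\|v\|_1+2\|vQ\|_1
  \quad\text{for all rows $v$ and all $Z\subset\cH$ with $|Z|\le S/\Delta$.}
\end{equation}
In this appendix, $C$ denotes absolute constants.

\subsection{Existence of spreading labels}

\begin{lemma}[Expander labels]
\label{lem:expander}
If $S\le km$, there is a label with at most $m$ categories whose addition to any
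base release is $\Delta$-spreading, with $\Delta\le Ck^2$ and $|\cO|\le600S$.
\end{lemma}

\paragraph{Proof.}
Appending a base record preserves both spreading conditions, so consider the
label alone. We use the null-space property of expanders; see \cite{berinde} and
\cite[Chapter~13]{foucart}. Suppose each state has $D$ neighboring labels, and
every set of $s'\le2s$ states has at least $(1-\vartheta)Ds'$ neighbors, where
$\vartheta<1/6$. If $Q$ releases a uniformly chosen neighbor, then for $|Z|\le s$,
\[
  (1-2\vartheta)\sum_{h\in Z}|v(h)|\le2\vartheta\|v\|_1+\|vQ\|_1 .
\]
Take $D=600$ and $\vartheta=1/300$, which give the constants in \eqref{eq:spread}.

If $m<4D$, use a constant label and $\Delta=4Dk>S$. Otherwise form $D$ disjoint
pools of $m'=\lfloor m/(2D)\rfloor$ labels. Give each state one independent
uniform neighbor in each pool. The probability that some set of $s$ states has
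at most $(D-2)s$ neighbors is at most
\[
  \binom Ss\binom{Ds}{2s}\Bigl(\frac s{m'}\Bigr)^{2s}
  \le\Bigl(\frac{e^3D^2Ss}{4m'^2}\Bigr)^s .
\]
These bounds sum to less than one over $s\le s_0=m'^2/(e^3D^2S)$, and
$s_0\ge S/(Ck^2)$. Fix a graph that expands on all these sets.

Finally, split each label into as few labels of degree at most $2kD$ as possible.
This adds at most $SD/(2kD)\le m/2$ labels and does not shrink any neighborhood.
The lemma follows. \qed

\subsection{Contraction of nearly invisible measures}

For a stochastic matrix $K$, the seminorm
\[
  \omega_K(v)=\sum_{o,o'}|vD_oKD_{o'}\one|
\]
measures how visible $v$ is in two consecutive records. It satisfies
$\|vQ\|_1\le\omega_K(v)$.

\begin{lemma}[Contraction outside boundedly many directions]
\label{lem:contract}
Let $Q$ be $\Delta$-spreading and $d=10\cdot2^{14}\Delta^3$. Let
$K_1,\ldots,K_j$ be stochastic matrices, $j\ge1$, and let $v_0,\ldots,v_d$ be rows
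with $\|v_i\|_1\le1$. Suppose that
$\omega_{K_t}(v_iK_1\cdots K_{t-1})\le\xi$ for all $i$ and $t\le j$. Then there is
$c\in\mathbb R^{d+1}$ with $\|c\|_1=1$ and
\[
  \Bigl\|\sum_ic_iv_iK_1\cdots K_j\Bigr\|_1\le(d+1)(4^{-j}+2^{j+7}\xi).
\]
\end{lemma}

\paragraph{Proof.}
Put $\eta=2^{-7}$. We first prove a one-step claim. If a set $X$ has
$\ell_1$-diameter at most $b$ and $\omega_K$-diameter at most $\eta b$, then $XK$
is covered by $2^d$ sets of $\ell_1$-diameter at most $b/8$.

Translate $X$ so that it contains $0$. For each record $o$, define
\[
  Z_o=\Bigl\{h':\sum_{h:\,Q(h,o)>0}K(h,h')>\Delta^2/S\Bigr\}.
\]
The inner sum involves at most $\Delta$ rows, so $|Z_o|\le S/\Delta$. Remove these
destinations by setting
\[
  K'=\sum_oD_oK\diag(\one_{\cH\setminus Z_o}).
\]
Entrywise, $0\le K'\le\min(K,\Delta^2/S)$. So $K'$ is substochastic and has
Frobenius norm at most $\Delta$. For $v\in X$, apply \eqref{eq:spread} to each
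$vD_oK$ and sum over $o$:
\[
  \|v(K-K')\|_1\le\eta\|v\|_1+2\omega_K(v)\le3\eta b .
\]
Let $v'$ be $v$ with all entries of absolute value above $\Delta b/S$ set to zero.
There are at most $S/\Delta$ such entries. Thus \eqref{eq:spread} gives
$\|v-v'\|_1\le3\eta b$, while $\|v'\|_2\le b\sqrt{\Delta/S}$.

Let $K''$ be a best approximation to $K'$ of rank at most $d_0=\Delta^3/\eta^2$.
Then $\|K'-K''\|_{\rm op}\le\Delta/\sqrt{d_0}$, so
\[
  \|v'(K'-K'')\|_1\le\sqrt S\,\|v'\|_2\,\Delta/\sqrt{d_0}\le\eta b .
\]
Altogether, $vK$ is within $7\eta b$ of $v'K''$. The latter lies in the
$\ell_1$-ball of radius $2b$ in the row space of $K''$, which does not depend on
$v$. By the volume bound, that ball is covered by
$(1+4/\eta)^{d_0}\le2^d$ balls of radius $\eta b$. Enlarging their radii to
$8\eta b=b/16$ proves the claim.

Now consider the $2^{j(d+1)}$ coefficient vectors in the grid
\[
  \frac{2^{-j}}{d+1}\{0,1,\ldots,2^j-1\}^{d+1}.
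\]
Distinct points have $\ell_1$-distance between $2^{-j}/(d+1)$ and $1$. Put
$b_t=\max(8^{-t},\xi/\eta)$. By induction using the claim, the grid splits into at
most $2^{td}$ parts whose images under
$c\mapsto\sum_ic_iv_iK_1\cdots K_t$ have diameter at most $b_t$. At $t=j$, some
part contains two points. Their normalized difference is the required $c$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}

\paragraph{Part (i).}
Use the label from Lemma~\ref{lem:expander}, so that $d\le Ck^6$ in
Lemma~\ref{lem:contract}. For an integer $j\ge1$ chosen below, set $L=d+j+1$,
$s=2$ and $q_0(z)=z^{j+1}$.

Let $\|\phi\|_1=1$. Apply Lemma~\ref{lem:contract} with $v_i=\phi P^i$, $K_t=P$ and
$\xi=|\cO|^2\fut(\phi)$. With $q_1(z)=\sum_ic_iz^i$ and $q=q_0q_1$, we obtain
\[
  \|\phi q(P)\|_1\le(d+1)\bigl\{4^{-j}+2^{j+7}|\cO|^2\fut(\phi)\bigr\}.
\]

For the other inequality we reverse time. Put $\nu_t=\nu P^t$, and choose
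stochastic matrices $\widetilde P_t$ with
\[
  \nu_t(h')\widetilde P_t(h',h)=\nu_{t-1}(h)P(h,h').
\]
For a column $u$, let $\nu_t\circ u$ be the row with entries $\nu_t(h)u(h)$. Then
\[
  (\nu_t\circ u)\widetilde P_t=\nu_{t-1}\circ Pu,
  \qquad
  \omega_{\widetilde P_t}(\nu_t\circ u)=\sum_{o,o'}|\nu P^{t-1}D_{o'}PD_ou| .
\]
Let $\|f\|_\infty=1$. Apply Lemma~\ref{lem:contract} to
$v_i=\nu_j\circ P^{i+1}f$ and the matrices
$\widetilde P_j,\ldots,\widetilde P_1$. At time $t$ the column is
$u=P^{i+1+j-t}f$. Each term in the last display is therefore $|\nu P_xf|$ for a
pattern of length $i+j+1\le L$ with two nonstar letters. We may thus take
$\xi=|\cO|^2\past(f)$. The final row is $\nu\circ q(P)f$, for a new polynomial $q$
of the same form. Since $\min\nu\ge\kappa$,
\[
  \|q(P)f\|_\infty\le\kappa^{-1}(d+1)
  \bigl\{4^{-j}+2^{j+7}|\cO|^2\past(f)\bigr\}.
\]

Lemma~\ref{lem:extra}, with $c_0=1$, now gives \eqref{eq:bridge} with
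\[
  \alpha=2^jB,\qquad\beta=4^{-j}B,\qquad B=(CT)^d|\cO|^2/\kappa .
\]
Choose the least $j$ with $2^j\ge12TB^2/\eps$, so that $6T\alpha\beta\le\eps/2$. By
Lemma~\ref{lem:match}, it suffices to take
\[
  n\ge CT^2\alpha^4MW^{2L+2}\eps^{-2},\qquad\text{where }M\le(CL|\cO|)^5 .
\]
Since $|\cO|\le600/\kappa$, both $\log\alpha$ and $L$ are at most
$Cd\log\{T/(\kappa\eps)\}$. This proves part (i).

\paragraph{Part (ii).}
We use a combination lock, a standard device \cite{kal}. A record shared by $s$
states contains $\lfloor s/2\rfloor\ge(s-1)/2$ disjoint pairs. Hence there are
$p$ disjoint pairs $\{(i,+),(i,-)\}$, $1\le i\le p$, each sharing a record.

Fix an unknown sign $\zeta$. Under actions used by $\pi$, both states of pair $1$
move to $(2,\zeta)$. For $i\ge2$, the state $(i,\pm)$ moves to
$(\min(i+1,p),\pm)$. All other transitions go to $\dagger$. The outcome is $1$ at
$(p,+)$ and $0$ elsewhere. The initial law puts half its mass on pair $1$ and
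spreads half uniformly on $\cH$.

The two choices of $\zeta$ give values at least
$\gamma^{p-1}/2\ge1/(2e)>2\eps$ apart. Their released trajectories can be coupled
to agree unless the process starts in pair $1$ and reaches pair $p$. That event
has probability at most $\bar\mu^{p-1}$. A successful estimator therefore requires
$n\bar\mu^{p-1}\ge1/3$. \qed

\section{Positioning and scope}
\label{app:scope}

\subsection{Related formulations}

\paragraph{State abstraction.}
Hao et al.\ \cite{hao} study abstractions that keep the Markov property, which
depends on the dynamics. Jia et al.\ \cite{jia} show that coverage in an
aggregated model governs evaluation with value-function approximation, and can
be far worse than state coverage. The confusion number is a property of the
channel alone, and it distinguishes randomized from deterministic aggregation.

\paragraph{Partial observation.}
Recent exponential lower bounds \cite{jajoo,luo} use stage-dependent models and
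history-dependent logging, in which a reset erases the evidence about the value.
Our use of $\dagger$ is the same kind of erasure. When states outnumber
observations, Liu et al.\ \cite{liu} assume that multi-step observations reveal
the state. Sharan et al.\ \cite{sharan} learn hidden Markov models with random
sparse emissions under structural conditions on the transitions. The guarantees
here allow every transition kernel, including those for which the hidden model
is not identified.

\paragraph{Borrowed tools.}
Extrapolation from a short importance-sampled window comes from \cite{sekhari}.
The functional $\Psi$ is the usual doubly robust one, formed from the objects of
\cite{uehara,zhangjiang}. Tverberg's theorem and the null-space property are used
as stated. The iterated covering in Lemma~\ref{lem:contract} follows the idea
behind Nussbaum's formula for the essential spectral radius \cite{nussbaum}.

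\subsection{Limits of the results}

The state space is finite, the dynamics do not change with time, and the initial
law covers all states. The exponent is bracketed, and its exact value for each
release is not determined here. The guarantees are statistical. The
moment-matching problem is nonconvex, and the constants in
Theorem~\ref{thm:large}(i) are far too large for practical use.

The budget $m$ counts the categories of one fixed channel. If the labeling
changes with a public random seed, the pair of seed and label is a channel with
more categories, and it may have $\tau=0$. The Tverberg bound still applies with
$m$ replaced by the rank of that channel on each fiber, since the rows of a
rank-$m$ stochastic matrix lie in an affine space of dimension $m-1$.

\end{document}
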